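# Depth and Convergence Rates of Separable Neural Operators for Lipschitz Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separable neural operators with one hidden layer are consistent in function-on-function regression, but that theorem gives no rate and does not cover the deeper networks used in practice. We study how the rate depends on depth. The predictor is a Gaussian process of finite smoothness, and the regression operator is the input–output map of a differential equation with $d$ hidden states and bounded Lipschitz coefficients. Predictors are finely sampled, and each of the $n$ responses is observed with noise at a fixed number of random points. With one hidden layer of polynomial width, the worst-case risk is at least a negative power of $\log n$, whatever the activations and weights. For fractional Brownian predictors we find the exact order of the approximation error. Least squares over ReLU networks of large fixed depth $D$ has risk $O((\log n)^{-cD^2})$. Depth of order $\sqrt{\log n}$ attains the minimax rate $n^{-2/(d+4)}$, up to a logarithmic factor, if the predictor has mean-square Hölder exponent at least $1/(d+1)$. Finally, bounded depth and polynomial size attain a rate $\exp\{-(\log n)^c\}$ if and only if Boolean formulas have threshold circuits of bounded depth and quasi-polynomial size, which is an open problem.

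**Keywords:** function-on-function regression, separable neural operators, dynamical systems, depth separation, minimax rate, threshold circuits

## 1 Introduction

Function-on-function regression relates a response curve $Y$ to a predictor curve $X$ through
$$Y(t)=G_0(X)(t)+\varepsilon(t),\qquad t\in[0,1]. \tag{1.1}$$
Linear versions of (1.1) are classical (Ramsay and Silverman, 2005), and neural networks have been proposed for nonlinear $G_0$ (Rao and Reimherr, 2023).

Hsing, Huang and Morimoto (2026), henceforth HHM, estimate $G_0$ by a separable neural operator (SNO), an architecture that goes back to Chen and Chen (1995) and Lu et al. (2021). They prove consistency for coefficient networks with one hidden layer. Their experiments, which include two nonlinear dynamical systems, use three hidden layers. They leave open both the rate of convergence and the analysis of deeper networks.

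Known rates do not show whether this difference in depth matters. Over all Lipschitz operators with polynomially decaying input spectrum, no estimator beats a logarithmic rate (Adcock et al., 2025; Liu, 2026). Holomorphic operators admit polynomial rates (Lanthaler et al., 2022; Hoang et al., 2026), but holomorphy excludes saturations and dead zones. We consider the state-space models
$$\dot z(t)=f\big(t,z(t),x(t)\big),\quad z(0)=0,\qquad G_0(x)(t)=h\big(t,z(t),x(t)\big), \tag{1.2}$$
where the state $z(t)\in\mathbb R^d$ is not observed and $f,h$ are unknown bounded Lipschitz functions. On this class, depth changes the order of the risk. For a Brownian predictor, one state and networks of size polynomial in $n$, our results read as follows.

| Hidden layers | Worst-case predictive risk |
|---|---|
| $1$ | at least $c(\log n)^{-3}$, for any activations and weights |
| $D$, fixed and large | at most $C_D(\log n)^{-cD^2}$ |
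| $C\sqrt{\log n}$ | the minimax rate $n^{-2/5}$, up to a logarithmic factor |

We also prove that a polynomial rate at bounded depth would imply a collapse in circuit complexity.

The square root has a simple source. Euler's method needs polynomially many layers, and Picard iteration about $\log n/\log\log n$. Furuya et al. (2025) use Picard iteration to build neural operators of polylogarithmic depth for parabolic equations. We instead cut time into $2^k$ blocks and run $r$ iterations in each block from many candidate initial states, which gives an error of about $2^{-kr}$. The resulting tables can be composed in $O(k)$ layers, so the depth is $O(k+r)$. Refining the candidates in a bounded number of passes keeps the network small enough for the minimax rate. Solving blocks from many initial states is an idea of Nievergelt (1964). Composition by exhaustive search is standard in circuit complexity (cf. Chandra et al., 1984).

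Separations between one and two hidden layers are known for sequences of functions of growing dimension (Eldan and Shamir, 2016; Daniely, 2017; Venturi et al., 2022), including radial functions of Gaussian inputs (Bortolotto et al., 2026). Like Venturi et al., we use a product of oscillating factors. We combine it with a rank argument of the kind used by Nisan and Wigderson (1997), and realize it by a scalar system driven by a fixed Gaussian process.

Vardi and Shamir (2020) showed that lower bounds for deeper networks meet barriers from threshold circuits. Kawamura (2010) showed how a Lipschitz differential equation can compute with the digits of its state. We use his device, together with the randomization of Kilian (1988), to obtain an equivalence for mean squared error under Gaussian input.

Section 2 introduces the architectures and Section 3 states the results. The proofs are in the Supplement, whose labels carry the prefix S.

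## 2 Separable Neural Operators

For an operator $G$ on $C[0,1]$, put
$$\|G\|^2=\mathbb E\int_0^1G(X)(t)^2\,dt .$$

**Definition 2.1.** An SNO is an operator
$$G(x)(t)=\sum_{k=1}^pc_k(x)\phi_k(t) \tag{2.1}$$
in which $(c_k)$ and $(\phi_k)$ are the outputs of two neural networks. Its *depth* is the number of hidden layers of the coefficient network $(c_k)$.

Apart from a truncation of the input domain, the sieve of HHM consists of the depth-one operators
$$G(x)(t)=\sum_{k=1}^p\sum_{i=1}^{p'}c_i^k\,\sigma\Big(\sum_j\xi_{ij}^kx(s_j)+\theta_i^k\Big)\,\sigma(w_kt+\zeta_k). \tag{2.2}$$
Our lower bound holds for a much larger class.

**Definition 2.2.** The class $\mathcal S_q$ consists of all operators $\sum_{i=1}^q\sigma_i(\xi_i(x))\phi_i(t)$. Here the $\xi_i$ are continuous linear functionals on $C[0,1]$, the $\sigma_i$ are measurable with $\mathbb E\,\sigma_i(\xi_i(X))^2<\infty$, and $\phi_i\in\mathbb L^2[0,1]$.

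Thus $\mathcal S_q$ restricts only the number of hidden units. For Lipschitz $\sigma$, the operator (2.2) belongs to $\mathcal S_{pp'}$.

## 3 Theoretical Results

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the quantities fixed in the assumptions, but not on $n$ or $G_0$.

### 3.1 Model assumptions and sampling design

**Assumption 3.1.** The processes $X$ and $\varepsilon$ are independent, centered and Gaussian. The process $\varepsilon$ is measurable with bounded variance. The process $X$ has continuous paths, and there are $\lambda>0$, $\beta\in(0,1]$ and $\nu\ge\beta$ such that:

(i) $\mathbb E\{X(s)-X(t)\}^2\le\lambda^2|s-t|^{2\beta}$ for all $s,t$;

(ii) every $\varphi\in C_c^\infty(0,1)$ lies in the reproducing kernel Hilbert space $\mathbb H_X$ of $X$, and $\|\varphi\|_{\mathbb H_X}\le\lambda\|\varphi\|_{H^{\nu+1/2}(\mathbb R)}$.

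**Remark 1.** Condition (i) is that of HHM. Condition (ii) says that $X$ has smoothness at most $\nu$, and is not needed for the upper bounds. By the spectral representation, it holds for fractional Brownian motion with Hurst index $\nu$ and for Matérn processes with smoothness $\nu$. In these examples one can take $\beta=\nu$ if $\nu<1$, and $\beta=1$ if $\nu>1$.

**Assumption 3.2.** Fix $d\ge1$ and $\Lambda\ge1$, and give $\mathbb R^d$ the maximum norm. The operator $G_0$ belongs to the class $\mathcal D$ of operators (1.2) for which $f$ and $h$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz in each of their three arguments.

**Remark 2.** The two dynamical models simulated by HHM have the form (1.2) with $d=1$. They belong to $\mathcal D$ once their coefficients are cut off outside a bounded set. A system with one state is also a system with $d$ states, the others being kept at zero.

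We observe independent copies $X_1,\dots,X_n$ on a grid $S_n$, together with
$$Y_{i,j}=G_0(X_i)(t_{i,j})+\varepsilon_i(t_{i,j})+e_{i,j},\qquad j=1,\dots,L .$$

**Assumption 3.3.**

(i) The size of $S_n$ is at most polynomial in $n$. Every point of $[0,1]$ is within $\rho_n$ of $S_n$, where $\rho_n^\beta\le n^{-1/5}$.

(ii) The number $L\ge1$ is fixed. The $t_{i,j}$ are uniform on $[0,1]$ and the $e_{i,j}$ are $N(0,\sigma_e^2)$ with $\sigma_e>0$. These variables are independent of each other and of the curves.

### 3.2 Neural-network assumptions

Let $\mathcal G_n(D,W)$ be the class of operators (2.1) with the following properties.

- The coefficient network is a feedforward ReLU network with input $(x(s))_{s\in S_n}$ and at most $D$ hidden layers.
- The basis network is a ReLU network with one hidden layer.
- Together they have at most $W$ non-input units and at most $W$ nonzero parameters, each bounded by $W^2$ in absolute value.
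- $\sup_{x,t}|G(x)(t)|\le\Lambda$.

No weights are shared, and the class makes no reference to (1.2). Define
$$\widehat G_{n,D,W}\in\operatorname*{argmin}_{G\in\mathcal G_n(D,W)}\ \sum_{i=1}^n\sum_{j=1}^L\{Y_{i,j}-G(X_i)(t_{i,j})\}^2 .$$
The predictive risk of an estimator is $\mathcal R(\widehat G,G_0)=\mathbb E\|\widehat G-G_0\|^2$.

### 3.3 Main results

Assumptions 3.1–3.3 are in force throughout. Put
$$\gamma=1+2\nu-\beta,\qquad d^*=\max(d+2,\,1+1/\beta).$$

**Theorem 3.1 (One hidden layer).**

(i) For all $q\ge3$,
$$c(\log q)^{-2\gamma}\le\sup_{G_0\in\mathcal D}\ \inf_{G\in\mathcal S_q}\|G-G_0\|^2\le C(\log q)^{-2(1+\beta)} .$$
The two orders agree when $\nu=\beta$.

(ii) There is a single $G_*\in\mathcal D$ such that, for all large $q$,
$$\inf_{G\in\mathcal S_q}\|G-G_*\|^2\ge c(\log q)^{-2\gamma}(\log\log q)^{-4\gamma-2}.$$

(iii) There is $u_0$ with the following property. Fix $A>0$ and a Lipschitz activation. For each large $n$ there is $G_0\in\mathcal D$ such that
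$$\mathbb E\Big[\mathbf 1(\|X\|_{\sup}\le u_0)\int_0^1\{G(X)(t)-G_0(X)(t)\}^2dt\Big]\ge c_A(\log n)^{-2\gamma}$$
for every $G$ of the form (2.2) with sensors in $S_n$ and with widths and parameters bounded by $n^A$.

**Theorem 3.2 (Deep networks).**

(i) There is $C_1$ such that, for $D=\lceil C_1\sqrt{\log n}\rceil$, $W=\lceil n^{d^*/(d^*+2)}\rceil$ and large $n$,
$$\sup_{G_0\in\mathcal D}\mathcal R(\widehat G_{n,D,W},G_0)\le Cn^{-2/(d^*+2)}(\log n)^{3/2}.$$

(ii) Every estimator satisfies $\sup_{G_0\in\mathcal D}\mathcal R(\widehat G,G_0)\ge cn^{-2/(d+4)}$ for large $n$. Hence the rate in (i) is minimax, up to the logarithmic factor, when $\beta\ge1/(d+1)$.

(iii) There are absolute constants $c_1>0$ and $D_0$ such that, for fixed $D\ge D_0$, $W=\lceil\sqrt n\rceil$ and large $n$,
$$\sup_{G_0\in\mathcal D}\mathcal R(\widehat G_{n,D,W},G_0)\le C_D(\log n)^{-c_1D^2}.$$

The last theorem needs two definitions. A *formula* is a binary tree of AND and OR gates whose leaves are Boolean variables or their negations. A *threshold circuit* is a circuit of gates $\mathbf 1(\sum_iw_iy_i\ge w_0)$ with integer weights. Its size is the number of gates plus the sum of the absolute values of the weights.

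**Theorem 3.3 (Limits on reducing the depth).**

(i) The following statements are equivalent.

- (a) There are constants $D,A,c>0$ and estimators $\widehat G_n\in\mathcal G_n(D,n^A)$ with $\sup_{G_0\in\mathcal D}\mathcal R(\widehat G_n,G_0)\le\exp\{-(\log n)^c\}$ for all large $n$.
- (b) There are constants $D',C$ such that every formula of depth $\ell\ge1$ is computed by a threshold circuit of depth $D'$ and size at most $\exp(C\ell^C)$.

(ii) Suppose that estimators in $\mathcal G_n(D_n,n^A)$ have worst-case risk $O(n^{-c})$ on $\mathcal D$, with $D_n=o(\sqrt{\log n}/\log\log n)$. Then formulas of depth $\ell$ have threshold circuits of depth $o(\ell/\log\ell)$ and size $\exp\{O(\ell^3)\}$.

**Remark 3.**

(a) The lower bounds in Theorem 3.1 concern approximation. They therefore apply to every shallow estimator of polynomial width, whatever the training method and response design. Part (iii) covers the truncated estimator of HHM and its truncated target, for truncation levels $u\ge u_0$. The operators used in the proof satisfy their assumptions on $G_0$.

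(b) When the covariance eigenvalues have order $j^{-2\beta-1}$, the minimax risk over all bounded Lipschitz functionals has order $(\log n)^{-2(1+\beta)}$ (Liu, 2026). So for fractional Brownian predictors, shallow SNOs gain nothing in the worst case from the structure (1.2). For $\nu>\beta$ we do not determine the exact exponent.

(c) Finite smoothness of the coefficients does not remove the obstruction. Take $\delta=1/2$ in Proposition S.3 and multiply $h$ by $\omega^{1-s}$. This gives a lower bound of order $(\log q)^{-2s(1+2\nu)}$ for systems with $s$ uniformly bounded derivatives.

(d) Statement (b) of Theorem 3.3 is the non-uniform inclusion of $\mathrm{NC}^1$ in quasi-polynomial-size $\mathrm{TC}^0$, which is open. At the size in part (ii), cutting a formula into pieces of height $\log_2\ell$ gives depth $O(\ell/\log\ell)$, and we know of nothing better. Only in this conditional sense is the depth $\sqrt{\log n}$ optimal, up to a factor $\log\log n$. For two or more hidden layers we prove no unconditional lower bound beyond Theorem 3.2(ii).

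(e) As in HHM, the upper bounds concern a global minimizer of the empirical loss. They say nothing about gradient descent.

# Supplementary Material

## S.1 Proofs of Theorems 3.1–3.3

The theorems rest on four propositions, which are proved in Sections S.3–S.6. Section S.2 contains the auxiliary lemmas.

**Proposition S.1.** For $2\le W\le n$, $1\le D\le n$ and $G_0\in\mathcal D$,
$$\mathcal R(\widehat G_{n,D,W},G_0)\le4\inf_{G\in\mathcal G_n(D,W)}\|G-G_0\|^2+C\,\frac{WD\log n}{n}.$$

**Proposition S.2.** There are an absolute constant $C_0$ and a constant $C$ with the following property. Let $b\ge2$ and $k,r,K,M\ge1$ be integers, and put $B=b^k$, $T=K^M$ and $Q=(CBK)^d$. Suppose that $B\ge4\Lambda^2$, that $B$ divides $T$, and that $T\le B^r$. If $D\ge C_0M(r+k)$ and
$$W\ge C\big\{T^{d^*}\log T+M(r+k)(QT^{d+1}+T^{1/\beta})+MbB^2Q^{b+1}\big\}, \tag{S.1}$$
then every $G_0\in\mathcal D$ satisfies
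$$\inf_{G\in\mathcal G_n(D,W)}\|G-G_0\|^2\le C(T^{-2}+\rho_n^{2\beta}).$$

**Proposition S.3.** There is $c>0$ with the following property. Let $m$ be a positive integer, $m^{-\beta}\le\delta\le1/2$ and $\omega=\delta m^{1+2\nu}$. Let $G_0\in\mathcal D$ have one state, with $f$ not depending on $z$. Suppose that
$$f=\delta\{\cos(x/\delta)-1\},\qquad h=\omega^{-1}\sin(\omega z) \tag{S.2}$$
throughout a time interval $[t_0,t]$ that contains $m_0$ of the cells $[(j-1)/m,j/m]$. If $\log(qm)\le cm_0$, then
$$\mathbb E\{G(X)(t)-G_0(X)(t)\}^2\ge c\,\omega^{-2}\qquad\text{for all }G\in\mathcal S_q .$$

**Proposition S.4.** For each large $\ell$ there is $G_\ell\in\mathcal D$ with the following property. Suppose that $\|G-G_\ell\|\le2^{-C\ell^2}$ for some $n,D,W$ and some $G\in\mathcal G_n(D,W)$. Then every formula of depth $\ell$ has a threshold circuit of depth $D+2$ and size at most $(W2^{\ell^2})^{CD}$.

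### Proof of Theorem 3.1

*Lower bound in (i).* Take $m=2\lceil C\log q\rceil$ with $C$ large and $\delta=m^{-\beta}$, so that $\omega=m^\gamma$. Use (S.2) on all of $[0,1]$. Proposition S.3 applies with $m_0=m/2$ at every $t\ge1/2$. Integrating over $t$ gives the bound.

*Part (ii).* Let $I_k=[1/(k+1),1/k]$. Let $\chi_k$ be the trapezoid supported on $I_k$ that equals one on its middle half; it is $Ck^2$-Lipschitz. Let $f_k,h_k$ be given by (S.2) with $m=2^k$ and $\delta=m^{-\beta}$. Set
$$f=\sum_{k\ge k_0}\chi_kf_k,\qquad h=\sum_{k\ge k_0}\chi_kh_k .$$
The amplitudes of $f_k$ and $h_k$ decay geometrically, so this defines $G_*\in\mathcal D$ when $k_0$ is large.

For $t$ in the third quarter of $I_k$, the hypothesis on (S.2) holds with $m_0\ge c2^k/k^2$. Choose the least $k\ge k_0$ with $2^k/k^2\ge C\log q$. By Proposition S.3, the squared error is at least $ck^{-2}2^{-2\gamma k}$. This is the claim, since $k\asymp\log\log q$ and $2^k\asymp k^2\log q$.

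*Part (iii)* is proved at the end of Section S.5.

*Upper bound in (i).* We use weighted Hermite truncation, as in Adcock et al. (2024) and Liu (2026). Fix $t$. By Gronwall's inequality, $G_0(X)(t)$ is a $C$-Lipschitz function of the Gaussian element $(X(t),X)$ of $\mathbb R\oplus\mathbb L^2[0,1]$.

Let $\mu_1\ge\mu_2\ge\cdots$ be the positive covariance eigenvalues of this element, and let $Z_j$ be its standardized principal components. Approximating $X$ by a step function with $m$ steps gives $\sum_{j>m+1}\mu_j\le\lambda^2m^{-2\beta}$. Hence $\mu_j\le Cj^{-\tau}$ with $\tau=2\beta+1$.

Let $g_\kappa$ be the coefficients of $G_0(X)(t)$ in the orthonormal Hermite basis. The bound on the gradient gives
$$\sum_\kappa g_\kappa^2\sum_j\kappa_j/\mu_j\le C .$$
Keep the indices in $\mathcal I=\{\kappa:\sum_j\kappa_j(j/k)^\tau\le k\}$. The squared error is at most $Ck^{-\tau-1}$, and
$$|\mathcal I|\le e^k\prod_{j\ge1}\big(1-e^{-(j/k)^\tau}\big)^{-1}\le e^{Ck}.$$

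The set $\mathcal I$ is downward closed, so the truncated series is a combination of monomials $Z^\kappa$ with $\kappa\in\mathcal I$. Replace each $Z_j$ by $(e^{\eta Z_j}-1)/\eta$. The result is a combination of the $|\mathcal I|$ units $e^{\eta\kappa\cdot Z}$, and it converges in mean square to the truncated series as $\eta\to0$.

Finally, $\mathbb E\{G_0(X)(t)-G_0(X)(t')\}^2\le C|t-t'|^{2\beta}$. Apply the construction at $\lceil k^{1+1/\beta}\rceil$ equally spaced times and take step functions for the $\phi_i$. This gives squared error $Ck^{-2(1+\beta)}$ with at most $e^{Ck}$ units. ∎

### Proof of Theorem 3.2

(i) Apply Proposition S.2 with $b=2$, $M=2d$, $K$ a power of two, and $k=r=\lceil\sqrt{\log_2T}\rceil$. Then $B=T^{o(1)}$ and $Q=T^{1/2+o(1)}$, so the right side of (S.1) is $O(T^{d^*}\log T)$. We may therefore take $T\asymp(W/\log W)^{1/d^*}$, and the required depth is $O(\sqrt{\log n})$. Since $\rho_n^{2\beta}\le n^{-2/5}$ and $d^*\ge3$, Proposition S.1 gives the bound.

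(ii) Let the $a$th coordinate of $f$ be $d^{-1}t^{a-1}\max\{-1,\min(x,1)\}$. Choose $\varphi_1,\dots,\varphi_d\in C_c^\infty(0,1/2)$ for which the matrix $(\int t^{a-1}\varphi_j\,dt)$ is invertible. Choose $\varphi_0\in C_c^\infty(1/2,1)$ equal to a nonzero constant on $[0.6,0.9]$. After these functions are scaled down, Lemma S.5(i) gives $X=X'+\sum_{j=0}^dZ_j\varphi_j$ in law.

Let $t\in[0.6,0.9]$. When $\|X'\|_{\sup}$ and $|Z|$ are small, $(z(t),X(t))=A_tZ+v_t$, where $v_t$ depends only on $X'$ and $|v_t|\le\|X'\|_{\sup}$. The matrix $A_t$ is block triangular, and both it and its inverse are uniformly bounded. Every ball around zero has positive probability under the centered Gaussian law of $X'$. So, for uniform $t$, the law of $(t,z(t),X(t))$ dominates a multiple of Lebesgue measure on some cube in $\mathbb R^{d+2}$.

Place $N\asymp\epsilon^{-d-2}$ disjoint $1$-Lipschitz tents of height $\epsilon$ in this cube, and let $h$ be the sum of a subset of them. The Varshamov–Gilbert lemma provides $2^{N/8}$ subsets with pairwise symmetric differences of size at least $N/8$. The corresponding operators are $c\epsilon$-separated in $\|\cdot\|$.

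Even if the $X_i$ and $\varepsilon_i$ are revealed, the pairwise Kullback–Leibler divergences are at most $nL\epsilon^2/(2\sigma_e^2)$. This is a small multiple of $N$ when $\epsilon$ is a small multiple of $n^{-1/(d+4)}$. Fano's inequality (Tsybakov, 2009, Chapter 2) then gives a risk of at least $c\epsilon^2$.

(iii) Take $M=1$, $k=r=\lfloor D/(2C_0)\rfloor$, $b=\lfloor\sqrt{\log n}\rfloor$ and $K=T=b^{r^2}$. The logarithm of the right side of (S.1) is at most $C_Db\log b=o(\log n)$, so (S.1) holds for large $n$. Since $T^{-2}\le C_D(\log n)^{-r^2}$, Proposition S.1 completes the proof. ∎

### Proof of Theorem 3.3

A risk bound at $G_\ell$ implies that some member of the class has squared error at most that bound. Under (a), choose $n$ with $(\log n)^c$ equal to a large multiple of $\ell^2$, up to rounding. Proposition S.4 then gives (b). The same argument with $\log n\asymp\ell^2$ proves (ii).

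Now assume (b). Quantize the input as in Step 1 of Section S.4. Run Euler's method with one step per fine cell, rounding the values of $f$ and $h$ to multiples of $1/T$. As in Steps 2 and 5 there, the squared error is at most $C(T^{-2}+\rho_n^{2\beta})$.

There are $T^{O(1)}$ steps and $T^{O(1)}$ possible states. The statement that a given step sends state $a$ to state $a'$ is an OR of input indicators. For two consecutive time intervals, the corresponding statement is an OR, over the intermediate state, of an AND. By bisection, the indicator of each value of each output is a formula of depth $O(\log^2T)$.

By (b), these indicators have threshold circuits of bounded depth and size $\exp\{C(\log T)^C\}$. A gate $\mathbf 1(v\ge0)$ with integer $v$ equals $(v+1)_+-v_+$. Clip the outputs to $[-\Lambda,\Lambda]$ and use the hat basis of Step 5. We obtain an element of $\mathcal G_n(D,\lceil\sqrt n\rceil)$ with $D$ bounded and $\log T\asymp(\log n)^{c'}$, for some $c'\in(0,1)$. Proposition S.1 gives (a) for any $c<c'$. ∎

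## S.2 Auxiliary lemmas

**Lemma S.5 (Independent bumps).**

(i) Suppose that $\|\sum_ja_j\varphi_j\|_{\mathbb H_X}^2\le\sum_ja_j^2$ for all $a\in\mathbb R^m$. Then $X=X'+\sum_jZ_j\varphi_j$ in law, where the $Z_j$ are independent standard normal variables. The process $X'$ is continuous, centered, Gaussian and independent of the $Z_j$. It satisfies Assumption 3.1(i), and $\mathbb E\|X'\|_{\sup}\le\mathbb E\|X\|_{\sup}$.

(ii) There is $\psi\in C_c^\infty(0,1)$, with $0\le\psi\le1$ and $\psi(1/2)>0$, such that for every $m$ part (i) applies to
$$\varphi_j(s)=m^{-\nu}\psi(ms-j+1),\qquad j=1,\dots,m .$$

*Proof.* (i) The map $Ua=\sum_ja_j\varphi_j$ is a contraction into $\mathbb H_X$. With $C_X$ the covariance of $X$,
$$C_X(s,t)-\sum_j\varphi_j(s)\varphi_j(t)=\big\langle(I-UU^*)C_X(s,\cdot),\,C_X(t,\cdot)\big\rangle_{\mathbb H_X}$$
is therefore a covariance. Its increment variances are at most those of $X$, which gives a continuous version $X'$. The last assertion is Jensen's inequality.

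(ii) The bumps have disjoint supports. Hence, for integers $s\ge0$,
$$\Big\|\sum_ja_j\psi(m\cdot-j+1)\Big\|_{H^s}^2\le C_sm^{2s-1}\sum_ja_j^2 .$$
Hölder's inequality in the Fourier domain extends this to $s=\nu+1/2$. Apply Assumption 3.1(ii) and scale $\psi$ down. ∎

In the next two lemmas, $\|\cdot\|_2$ is the $\mathbb L^2$ norm under a standard Gaussian law, and $\Pi_K$ is the orthogonal projection onto polynomials of degree at most $K$. The Hermite expansion gives
$$\|g-\Pi_Kg\|_2\le\operatorname{Lip}(g)/\sqrt K. \tag{S.3}$$
For a complex square-integrable $v$, let $H_v$ be the integral operator on this $\mathbb L^2$ space with kernel $v((z+z')/\sqrt2)$. Its Hilbert–Schmidt norm is $\|v\|_2$, and $|\mathbb Ev|\le\|H_v\|_{\rm op}$. If $v(z)=\prod_jv_j(z_j)$, then $H_v$ is a tensor product and $\|H_v\|_{\rm op}=\prod_j\|H_{v_j}\|_{\rm op}$.

**Lemma S.6 (Correlation with ridge functions).** If $g(z)=\sum_{i=1}^qg_i(\xi_i\cdot z)$ with square-integrable summands, then
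$$|\mathbb E[v\,\Pi_Kg]|\le\sqrt{q(K+1)}\,\|H_v\|_{\rm op}\,\|g\|_2 .$$

*Proof.* By rotation invariance, $\Pi_K$ maps the $i$th summand to a polynomial of degree at most $K$ in $\xi_i\cdot z$. By the binomial theorem, the kernel of this polynomial has rank at most $K+1$. So $H_{\Pi_Kg}$ has rank at most $q(K+1)$ and trace norm at most $\sqrt{q(K+1)}\|g\|_2$. Finally, $\mathbb E[v\,\Pi_Kg]=\operatorname{tr}(H_vH_{\Pi_Kg})$. ∎

**Lemma S.7 (Curved phases).** Let $\theta:\mathbb R\to\mathbb R$ satisfy $|\theta''|\le1$, $|\theta'''|\le1$ and $|\theta''(0)|\ge\kappa>0$. Then $\|H_{\exp(il\theta)}\|_{\rm op}\le1-c(\kappa)$ for $l=1,2$, where $c(\kappa)>0$.

*Proof.* Write $H$ for the operator and let $z_1,\dots,z_4$ be independent standard normal variables. Then $\|H\|_{\rm op}^4\le\operatorname{tr}(HH^*)^2=\mathbb E\cos(l\Delta)$, where
$$\Delta=\theta\Big(\frac{z_1+z_3}{\sqrt2}\Big)-\theta\Big(\frac{z_2+z_3}{\sqrt2}\Big)-\theta\Big(\frac{z_1+z_4}{\sqrt2}\Big)+\theta\Big(\frac{z_2+z_4}{\sqrt2}\Big).$$
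By the mean value theorem, $\Delta=\frac12(z_1-z_2)(z_3-z_4)\theta''(\zeta)$ for an intermediate point $\zeta$. Suppose that $z_1,z_3,-z_2,-z_4\in[\kappa/8,\kappa/4]$. Then $|\zeta|\le\kappa/2$, so $\kappa^3/64\le|\Delta|\le1/8$. This event has a positive probability that depends only on $\kappa$. ∎

## S.3 Proof of Proposition S.1

The covering argument is the usual one for sparse networks (cf. Schmidt-Hieber, 2020). There are at most $n^{CW}$ architectures and sparsity patterns. For each, changing the parameters by at most $\eta$ changes $G(x)(t)$ by at most $W^{CD}(1+\|x\|_{\sup})\eta$. So there is $\mathcal G'\subset\mathcal G_n(D,W)$ with $\log|\mathcal G'|\le CWD\log n$ such that every member of the class is pointwise within $(1+\|x\|_{\sup})/n$ of a member of $\mathcal G'$.

For one curve, put $\Delta_j=(G-G_0)(X)(t_j)$ and $V=L^{-1}\sum_j\Delta_j^2$. Then $V\le4\Lambda^2$ and $\mathbb EV=\|G-G_0\|^2$. The excess loss is
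$$E_G=V-\frac2L\sum_j\Delta_j\{\varepsilon(t_j)+e_j\}.$$
Given $X$ and the $t_j$, the second term is centered Gaussian with variance at most $CV$. Hence, for a small constant $\kappa>0$,
$$\mathbb Ee^{-\kappa E_G}\le\mathbb Ee^{-\kappa V/2}\le\exp(-\kappa\|G-G_0\|^2/4).$$
Let $\bar E_G$ be the average of $E_G$ over the sample. Independence and Jensen's inequality give
$$\mathbb E\max_{G\in\mathcal G'}\big\{\|G-G_0\|^2/4-\bar E_G\big\}\le\frac{\log|\mathcal G'|}{\kappa n}.$$
Replacing $\widehat G$ by its neighbor in $\mathcal G'$ changes both terms in the braces by at most $C/n$ in expectation. Moreover, $\mathbb E\bar E_{\widehat G}\le\inf_G\mathbb E\bar E_G=\inf_G\|G-G_0\|^2$. The result follows. ∎

## S.4 Proof of Proposition S.2

Here *size* counts units and nonzero parameters. For bits $y,y_1,\dots,y_b$ we have
$$\begin{aligned}
\mathbf 1(v\ge\theta)&=\Big(\frac{v-\theta}w+1\Big)_+-\Big(\frac{v-\theta}w\Big)_+&&\text{if }v\notin(\theta-w,\theta),\\
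y_1\cdots y_b&=(y_1+\dots+y_b-b+1)_+,\\
yv&=(v+2Ry-R)_+-Ry&&\text{if }|v|\le R .
\end{aligned} \tag{S.4}$$
Values are carried through a layer by $v=v_+-(-v)_+$.

Suppose that a vector lies in a known lattice, and that a product grid on this lattice has $N$ cells. By (S.4), we can compute exactly the indicators of the cells. We can also select, among $N$ stored bounded vectors, the one attached to the occupied cell. We call this a *look-up*. It has size $O(N)$, and its number of layers is an absolute constant.

**Step 1: quantizing the input.** Put $T_1=\lceil T^{1/\beta-1}\rceil$. The points $s_l=l/(TT_1)$, $0\le l\le TT_1$, cut $[0,1]$ into *fine cells*. Let
$$\mathcal X=\{\theta+i/T:\ i\in\mathbb Z,\ |i|\le T\log T\}.$$
Let $\hat x_l$ be the value of $X$ at the sensor nearest to $s_l$, rounded down to $\mathcal X$. Values below $\min\mathcal X$ are sent to $\min\mathcal X$.

Use (S.4) with $w=T^{-3-1/\beta}$ to compute the indicators $\mathbf 1(\hat x_l=\xi)$, $\xi\in\mathcal X$. The size is $O(T^{1+1/\beta}\log T)$. If $\theta$ is uniform on $[0,1/T]$, the probability that any indicator is computed incorrectly is at most $wT(TT_1+1)\le CT^{-2}$. Fix a value of $\theta$ for which this bound holds, and work outside the exceptional event.

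By Assumption 3.1(i) and the Gaussian tail bound,
$$\mathbb E\{\hat x_l-X(s)\}^2\le C(T^{-2}+\rho_n^{2\beta})\qquad\text{for }|s-s_l|\le1/(TT_1). \tag{S.5}$$

**Step 2: a discrete system.** For $0\le j<T$, define
$$\bar F_j(z)=\frac1{T_1}\sum_{l:\lfloor Ts_l\rfloor=j}f(j/T,z,\hat x_l),\qquad\bar z_{j+1}=\bar z_j+\frac{\bar F_j(\bar z_j)}T,\qquad\bar z_0=0 .$$
Let $\hat x$ be the step function with values $\hat x_l$. The discrete Gronwall inequality gives
$$\max_j|\bar z_j-z(j/T)|\le C\Big(T^{-1}+\int_0^1|\hat x-X|\Big). \tag{S.6}$$

Define $F_j(z)$ in the same way as $\bar F_j(z)$, but with both $z$ and the values of $f$ rounded down to $T^{-1}\mathbb Z^d$. Then $|F_j-\bar F_j|\le C/T$ everywhere.

Store $F_j(a)$ for all $j$ and all $a\in T^{-1}\mathbb Z^d$ in a fixed cube, to be chosen in Step 4. These values are linear in the histogram of the $\hat x_l$ with $\lfloor Ts_l\rfloor=j$. Computing them therefore has size $O(T^{d^*}\log T)$. All states formed below lie in $(T^2T_1)^{-1}\mathbb Z^d$, so each later evaluation of $F_j$ is a look-up of size $O(T^d)$.

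**Step 3: solving within blocks.** Divide the $T$ steps into $B$ blocks, where block $i$ starts at $j_i=iT/B$. Given a starting state $v$, set $y_j^{(0)}=v$ and
$$y_j^{(p+1)}=v+\frac1T\sum_{j_i\le j'<j}F_{j'}\big(y_{j'}^{(p)}\big),\qquad j_i\le j\le j_{i+1}.$$
Let $e_p$ be the maximal distance from $y^{(p)}$ to the solution of the $\bar F$-recursion started at $v$. Then
$$e_0\le\Lambda/B,\qquad e_{p+1}\le(\Lambda e_p+C/T)/B .$$
Since $\Lambda/B\le\min(1/2,B^{-1/2})$ and $T\le B^r$, we get $e_{2r}\le C/(BT)$.

Write $\Psi_i(v)$ for the computed state at the end of the block. Doing this in parallel for all blocks, with at most $Q$ starting states each, takes $O(r)$ layers and size $O(rQT^{d+1})$.

**Step 4: joining the blocks.** We make $M$ passes. After pass $\mu$ we will have states $v_0=0,v_1,\dots,v_B$ with
$$|v_i-\bar z_{j_i}|\le C_2K^{-\mu}, \tag{S.7}$$
where $C_2\ge\Lambda$ is an integer constant. For $\mu=0$, take all $v_i=0$.

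In pass $\mu\ge1$, put $\eta=K^{-\mu}/B$ and $\mathcal A=\{a\in\mathbb Z^d:|a|\le C_2BK\}$, so that $|\mathcal A|\le Q$. Define $\Theta_i:\mathcal A\to\mathcal A$ by clipping the vector
$$\big\lfloor\{\Psi_i(v_i+\eta a)-v_{i+1}\}/\eta\big\rfloor$$
coordinatewise to $\mathcal A$. Set $a_0=0$, $a_{i+1}=\Theta_i(a_i)$ and $v_i'=v_i+\eta a_i$.

By the previous pass, $\bar z_{j_{i+1}}$ lies in the convex hull of $v_{i+1}+\eta\mathcal A$. Clipping therefore does not increase the distance to it. The exact recursion over one block is $e^{\Lambda/B}$-Lipschitz, so
$$|v'_{i+1}-\bar z_{j_{i+1}}|\le e^{\Lambda/B}|v_i'-\bar z_{j_i}|+\frac C{BT}+\eta .$$
It follows that $|v_i'-\bar z_{j_i}|\le e^\Lambda(C+1)K^{-\mu}$. This constant does not involve $C_2$, so (S.7) holds for $v'$ if $C_2$ is large. All candidates and iterates have norm at most $2\Lambda+2C_2+1$, which fixes the cube in Step 2.

It remains to compute the $a_i$ with few layers. The bits $\mathbf 1(\Theta_i(a)=a')$ come from Step 3 and look-ups. For any $b$ self-maps $\vartheta_1,\dots,\vartheta_b$ of $\mathcal A$,
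$$\mathbf 1(\vartheta_b\circ\cdots\circ\vartheta_1(u_0)=u_b)=\sum_{u_1,\dots,u_{b-1}\in\mathcal A}\ \prod_{j=1}^b\mathbf 1(\vartheta_j(u_{j-1})=u_j).$$
By (S.4), all these bits are computed with two layers and size $O(bQ^{b+1})$. Pad each of the $B$ compositions $\Theta_{i-1}\circ\cdots\circ\Theta_0$ with identity maps, and evaluate it along a $b$-ary tree of height $k$. This takes $O(k)$ layers and size $O(bB^2Q^{b+1})$. The $a_i$ are linear in the resulting bits.

**Step 5: the output.** After pass $M$, apply Step 3 once more, starting from the $v_i$. This gives states $\hat z_j$ with $|\hat z_j-\bar z_j|\le C/T$ for all $j$. Put
$$c_l=h\big(j/T,\ \lfloor T\hat z_j\rfloor/T,\ \hat x_l\big),\qquad j=\lfloor Ts_l\rfloor .$$
For each $j$, the row $\{h(j/T,\lfloor T\hat z_j\rfloor/T,\xi)\}_{\xi\in\mathcal X}$ is linear in the cell indicators of $\hat z_j$. Each $c_l$ is a look-up in one such row. The total size is $O(T^{d^*}\log T)$.

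Use one more layer to clip the $c_l$ to $[-\Lambda,\Lambda]$, and let $\phi_l$ be the hat function at $s_l$. Then $G=\sum_lc_l\phi_l$ is bounded by $\Lambda$ for every input, so the exceptional event of Step 1 contributes $O(T^{-2})$. Together with (S.5) and (S.6), this gives the stated error.

The depth is at most an absolute multiple of $M(r+k)$. Carrying the $\hat x_l$, the $v_i$ and the stored $F_j(a)$ costs $O(T^{1/\beta}+T^{d+1})$ per layer. Adding the sizes gives (S.1). The largest parameter is $O(T^{3+1/\beta}\log T)$, which is at most $W^2$ because $2d^*\ge4+1/\beta$. ∎

## S.5 Proof of Proposition S.3

Decompose $X$ as in Lemma S.5(ii). Condition on $X'$ and on the $Z_j$ outside the $m_0$ given cells. As a function of the remaining $Z_j$, the variable $g=\omega G(X)(t)$ is almost surely a sum of $q$ square-integrable ridge functions.

The bumps have disjoint supports and $f$ does not depend on the state. Therefore
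$$\omega G_0(X)(t)=\sin S,\qquad S=\text{const}+\sum_j\theta_j(Z_j),$$
where, with $V_j(s)=\delta^{-1}X'((j-1+s)/m)$,
$$\theta_j(z)=\delta^2m^{2\nu}\int_0^1\cos\Big(V_j(s)+\frac{z\psi(s)}{\delta m^\nu}\Big)ds .$$
Since $1\le\delta m^\nu\le m^\nu$, we have $|\theta_j'|\le m^\nu$, $|\theta_j''|\le1$ and $|\theta_j'''|\le1$.

The variance of $V_j(s)-V_j(s')$ is at most $\lambda^2$, so $\mathbb E\cos V_j(s)\cos V_j(s')\ge\frac12e^{-\lambda^2/2}$. Averaging over $X'$ gives
$$\mathbb E\,\theta_j''(0)^2\ge\tfrac12e^{-\lambda^2/2}\Big(\int\psi^2\Big)^2=:c_2 .$$
Also $\theta_j''(0)^2\le1$. Hence, on an event $\Omega$ of probability at least $c_2/2$ that is determined by $X'$, the average of the $\theta_j''(0)^2$ is at least $c_2/2$. On $\Omega$, at least $c_2m_0/4$ indices satisfy $\theta_j''(0)^2\ge c_2/4$. Lemma S.7 and the tensor product formula then give
$$\|H_{\exp(iS)}\|_{\rm op}\le e^{-c_3m_0},\qquad|\mathbb Ee^{2iS}|\le e^{-c_3m_0}. \tag{S.8}$$
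Here and below, expectations are conditional.

Take $v=e^{iS}$ and $K=\lceil100m^{1+2\nu}\rceil$. By (S.8), $|\mathbb E[v\sin S]|\ge(1-e^{-c_3m_0})/2$. By (S.3), $\|\sin S-\Pi_K\sin S\|_2\le1/10$. We may assume that $\|g-\sin S\|_2\le1$, so that $\|g\|_2\le2$. Lemma S.6 gives
$$\frac{1-e^{-c_3m_0}}2\le\frac1{10}+\|g-\sin S\|_2+2\sqrt{q(K+1)}\,e^{-c_3m_0}.$$
Suppose that $\log(qm)\le cm_0$ with $c$ small. Since $m\ge2$, this forces $m_0$ to be large, and we obtain $\|g-\sin S\|_2\ge1/4$ on $\Omega$. The unconditional mean squared error is therefore at least $c_2\omega^{-2}/32$. ∎

### Proof of Theorem 3.1(iii)

Use (S.2) on $[0,1]$ with $m=2\lceil C_A\log n\rceil$, $\delta=m^{-\beta}$, $m_0=m/2$ and $t\ge1/2$. By Lemma S.5(i), there is $u_0$, independent of $m$, with $\mathbb P(\|X'\|_{\sup}>u_0-1)\le c_2/4$.

Intersect $\Omega$ with the event that $\|X'\|_{\sup}\le u_0-1$ and that all the $Z_j$ on which we condition satisfy $|Z_j|\le m^\nu$. The intersection has probability at least $c_2/8$ for large $n$. On it, $\|X\|_{\sup}\le u_0$ whenever the remaining $Z_j$ lie in the box $\mathcal B=[-m^\nu,m^\nu]^{m_0}$.

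Now take $v=e^{iS}\mathbf 1_{\mathcal B}$, which is again a product. The cutoff changes the operator norm of each factor by $o(1)$ and leaves it at most one. Hence $\|H_v\|_{\rm op}\le e^{-cm}$, and $|\mathbb E[v\sin S]|\ge1/2-o(1)$.

For large $n$, the number of units of $g$, its norm $\|g\|_2$ and $\operatorname{Lip}(g)$ are at most $n^{A'}$, where $A'$ does not depend on $C_A$. Apply Lemma S.6 and (S.3) to $g$, with $K=\lceil n^{2A'+1}\rceil$. If $C_A$ is large, this gives $|\mathbb E[vg]|=o(1)$. So $\|(g-\sin S)\mathbf 1_{\mathcal B}\|_2\ge1/4$. Integrating over the conditioning variables and over $t$ proves the claim. ∎

## S.6 Proof of Proposition S.4

**Step 1: formulas as register programs.** Put $s=2\ell+1$. Let $\Gamma$ be the group of permutations of $\{0,1\}^s$ of the form
$$y\mapsto\big(y_a\oplus\pi_a(y_1,\dots,y_{a-1})\big)_{a\le s},$$
where the $\pi_a$ are arbitrary Boolean functions.

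Consider a formula of depth at most $i\le\ell$ and a register $a>2i$. There is a word of length at most $5^i$ in $\Gamma$, each letter depending on at most one input variable, with the following effect. If registers $1,\dots,2i$ are zero, it adds the value of the formula to register $a$ modulo two and leaves the other registers unchanged.

For $i=0$, one letter suffices. For $i\ge1$, add the two subformulas to registers $2i-1$ and $2i$. Then add their AND or OR to register $a$. Finally, repeat the first two words to clear those registers, as in Bennett (1973).

Thus the value of a formula of depth $\ell$ is the last coordinate of $g_k\cdots g_1(0)$, where $k=5^\ell$. Following Kilian (1988), let $r_1,\dots,r_k$ be independent and uniform in $\Gamma$, let $r_0$ be the identity, and put $g_j'=r_jg_jr_{j-1}^{-1}$. For every input, the $g_j'$ are independent and uniform, and $g_k'\cdots g_1'=r_kg_k\cdots g_1$.

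An element of $\Gamma$ is specified by the $2^s-1$ bits $\pi_a(v)$. It can be applied one bit at a time, in decreasing order of $a$. So $g_k'\cdots g_1'(0)$ is the final state $y(\mathbf b)$ of a fixed program with $m_0=k(2^s-1)$ steps of the form
$$\text{flip register }a_j\text{ if }b_j=1\text{ and }(y_1,\dots,y_{a_j-1})=v_j . \tag{S.9}$$
The pairs $(a_j,v_j)$ depend only on $\ell$. For every input, $\mathbf b=(b_j)$ is uniform. Given the $r_j$, each $b_j$ depends on at most one input variable.

**Step 2: reading bits from the predictor.** Use Lemma S.5(ii) with $m=2m_0$. For $j\le m_0$, put
$$t_j=(j-\tfrac12)/m,\qquad\delta=m^{-\nu-2},\qquad\tau=m^{-(\nu+6)/\beta}.$$
Let $P_0(x)$ indicate that the fractional part of $x/\delta$ is less than $1/2$, and set $b_j(X)=P_0(X(t_j))$.

Given $X'$, the variables $X(t_j)/\delta$ are independent and normal, with standard deviation $\psi(1/2)m^2$. The density of a fractional part differs from one by at most the total variation of the original density. Here that is $O(m^{-2})$.

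Let $P:\mathbb R\to[0,1]$ be $(m^2/\delta)$-Lipschitz and agree with $P_0$ at distance at least $\delta/m^2$ from $(\delta/2)\mathbb Z$. By Dudley's entropy bound (Adler and Taylor, 2007, Theorem 1.3.3), the expected oscillation of $X$ on an interval of length $\tau$ is at most $C\tau^\beta=C\delta m^{-4}$. Markov's inequality and a union bound show that, with probability $1-O(1/m)$,
$$P(X(t))=b_j(X)\qquad\text{for all }j\le m_0\text{ and }t\in[t_j,t_j+\tau]. \tag{S.10}$$

**Step 3: the system.** Let $\eta=m^{-C}$, with $C$ a large integer. The scalar state $z=\sum_{a\le s}n_a\eta^a$ will count the number $n_a$ of flips of each register.

Let $\chi_j$ be the triangular density on $[t_j,t_j+\tau]$. If $a_j=1$, let $Q_j\equiv1$. Otherwise consider the intervals
$$\sum_{a<a_j}n_a\eta^a+[0,\eta^{a_j-1}/2],\qquad n_a\in\{0,\dots,\eta^{-1}-1\}.$$
On each, let $Q_j$ indicate that the parities of the $n_a$ equal $v_j$. Extend $Q_j$ linearly between these intervals and by constants outside them. It is $2\eta^{1-a_j}$-Lipschitz. Define
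$$f(t,z,x)=\sum_{j\le m_0}\eta^{a_j}\chi_j(t)\,P(x)\,Q_j(z).$$
Its supremum and its three Lipschitz constants are at most $4\eta m^2/(\delta\tau^2)$, which is at most one when $C$ is large.

Put $\alpha=(\eta/2)^s$, so that $\log(1/\alpha)=O(\ell^2)$. Let $[y]$ be the integer with binary digits $y$. At the point $\sum_an_a\eta^a$, let $h=\alpha[(n_a\bmod2)_a]$, and extend $h$ in the same way as $Q_j$. Then $h$ is bounded by one and is $1$-Lipschitz. This defines $G_\ell\in\mathcal D$.

There are at most $m_0$ flips in all, and $m\eta\le1/2$. So during step $j$ the state remains in an interval on which $Q_j$ is constant. Under (S.10), the equation therefore executes (S.9) exactly, and
$$G_\ell(X)(t)=\alpha\,[y(\mathbf b(X))]\qquad\text{for }t\ge1/2 .$$
Suppose that $\|G-G_\ell\|\le\alpha/40$. By Fubini's theorem and Chebyshev's inequality, there is a fixed $t\ge1/2$ such that
$$\mathbb P\big\{|G(X)(t)-\alpha[y(\mathbf b(X))]|<\alpha/4\big\}\ge0.98-O(1/m). \tag{S.11}$$

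**Step 4: a randomized network for the formula.** Draw the $r_j$, the process $X'$, and the $Z_j$ with $j>m_0$. For $j\le m_0$, independently draw $Z_{j,0}$ and $Z_{j,1}$ from the law of $Z_j$ given $X'$ and given $b_j(X)=0$ or $1$, respectively.

For an input of the formula, with bits $\mathbf b$ from Step 1, build a curve $\widetilde X$ by using $Z_{j,b_j}$ in place of $Z_j$. Then $\mathbf b(\widetilde X)=\mathbf b$. By Step 2, the law of $\widetilde X$ is within $O(1/m)$ of that of $X$ in total variation. Once the random draws are fixed, the sensor values of $\widetilde X$ are affine functions of the input.

Round $G(\widetilde X)(t)/\alpha$ to the nearest integer in $\{0,\dots,2^s-1\}$, apply $r_k^{-1}$ to its digits, and return the last coordinate. If $\|X'\|_{\sup}$ or the absolute value of one of the drawn $Z$'s exceeds $m$, return zero instead; this has probability $o(1)$. By (S.11), for large $\ell$ and each input, the answer is correct with probability at least $0.9$.

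**Step 5: a threshold circuit.** Put $U=Wm/\alpha$. For fixed draws within the bounds of Step 4, $G(\widetilde X)(t)$ is a ReLU network on at most $2^\ell$ bits. It has at most $D$ hidden layers and $W$ units, and its parameters are bounded by $U^C$. All its intermediate values are bounded by $U^{CD}$.

There is therefore an integer $N\le U^{CD}$ such that errors of $1/N$ in all parameters and activations change the output by less than $\alpha/4$. Round the parameters to multiples of $1/N$. Replace each $v_+$ by $N^{-1}\sum_i\mathbf 1(v\ge i/N)$, where $i$ runs from $1$ to $U^{CD}$, with a larger $C$. Clearing denominators gives at most $D$ layers of threshold gates, of total size at most $U^{CD}$.

One more layer compares the output with the numbers $(i+1/2)\alpha$. The answer is an integer affine combination of these comparisons.

Finally, take the majority of $C2^\ell$ independent copies, using one more gate. By Hoeffding's inequality, the error probability on each input is less than $2^{-2^\ell}$. Hence some choice of the draws is correct on all inputs, as in Adleman (1978). The circuit has depth at most $D+2$ and size at most $(W2^{\ell^2})^{CD}$. ∎
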